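# Flattability Beyond Presburger Arithmetic for Priority and Grammar Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flattening restricts a counter system to runs that go through a fixed sequence of loops, without nesting. Leroux showed that every semilinear subset of the reachability relation of a vector addition system (VAS) is captured by a flattening. Guttenberg extended this to Priority VAS, which have nested zero tests. We weaken the hypothesis of semilinearity. Call a set *tame* if every function $\mathbb N\to\mathbb N$ that is first-order definable from it in Presburger arithmetic grows at most linearly. Semilinear sets are tame, and so are the automatic sets, those recognised by a finite automaton in some base $k$. We prove that every tame subset of the reachability relation of a Priority VAS, or of a grammar-controlled VAS, is flattable. For both models it follows that an automatic reachability relation is semilinear, and that one can decide whether an automatic relation is included in, or equal to, the reachability relation. The growth condition is sharp in the primitive recursive range: every function that has a primitive recursive bound but no linear bound defines a counterexample, already for VAS with states.

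## 1 Introduction

A vector addition system (VAS) has finitely many counters, which it can increase and decrease as long as they stay non-negative. The model is equivalent to Petri nets and is a standard tool in the verification of concurrent programs. Its reachability problem is decidable [19] and Ackermann-complete [7, 16, 18].

In practice, reachability relations are often computed by accelerating loops [2]. This succeeds on the *flattable* relations, those whose pairs can all be connected by transition sequences from one language $w_1^*\cdots w_r^*$. Leroux [15] proved that every semilinear subset of the reachability relation of a VAS is flattable. So if a VAS has all the behaviours in a semilinear specification, this fact has a finite certificate.

Much of the theory has since been carried over to richer models. In a *Priority VAS*, a transition may test an initial segment of the counters for zero. Reachability for this model is decidable [22, 4], and Guttenberg [9] extended Leroux's flattability theorem to it. Guttenberg, Czerwiński and Lasota [10] then decided reachability and semilinearity in Ackermannian time. In a *Grammar VAS*, the transition sequences must belong to a context-free language, which amounts to adding a stack. Guttenberg, Keskin and Meyer [11] recently proved that reachability is decidable there as well. Bizière, Leroux and Sutre [3] showed that reachability sets of branching VASS are sections of ordinary VASS.

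The flattability theorems of [15, 9] require a semilinear specification. Acceleration tools, however, store sets as automata reading binary expansions [2], and such automata describe many more sets, for instance the powers of two. The known proofs do not apply to these sets. They flatten a translate of a linear set along its periods, and then recurse on a remainder of smaller dimension. But the automatic set
$$\{(3^n,y)\mid y<3^n\text{ has no ternary digit }1\}$$
contains no infinite arithmetic progression, and it has uncountably many limit directions.

In this paper we show that the only property of Presburger arithmetic needed for flattability is that its definable functions grow at most linearly. We call a set *tame* if this property survives when the set is added as a predicate. For Priority VAS and for Grammar VAS we prove the following.

1. Every tame subset of the reachability relation, in particular every automatic subset, is flattable. The same holds for tame sets of configurations reachable from a semilinear initial set (Theorem 16).
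2. The reachability relation is flattable if and only if it is tame. Inclusion of a given automatic relation in it is decidable, and so is equality (Corollaries 18 and 19).
3. Among the expansions of Presburger arithmetic whose definable functions have primitive recursive bounds, the flattability theorem holds exactly for those whose definable functions have linear bounds (Proposition 20).

To our knowledge, the first result is new even for ordinary VAS. Its proof has two ingredients.

**A covering theorem.** We describe a run by its pair of ends and a set of vectors that can be pumped into it. Under two axioms on these data, we show that a tame set of ends is covered by pumping finitely many vectors into finitely many runs. By compactness of the sphere, it suffices to do so near one real direction $v$. We cut the tame set into fibres parallel to the smallest rational subspace containing $v$. Tameness keeps the finite fibres away from the direction $v$. An infinite fibre yields a run that can be pumped in all directions of the subspace that are close to $v$. We then factor out the subspace and use induction.

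For example, let the set of ends be $\{(x,y)\mid y\le x^2\}$ and let $v$ be vertical. All vertical fibres are finite. The height of a subset above $x$ is thus a function definable from that subset. If the subset is tame, it lies below a line.

**Limits of pumping cones.** The first axiom comes from a well-quasi-order on runs. The second concerns an increasing sequence of runs. It says that the directions which eventually become pumpable form a cone definable in linear rational arithmetic. This prevents those directions from approaching an irrational $v$ without ever surrounding it. We prove it by simulating the limit of the sequence with another system of the same kind. The only deep results used are the approximation theorems of [10], for Priority VAS, and of [11], for Grammar VAS.

**Structure of the paper.** Section 2 fixes notation and defines tame sets. Section 3 presents the two models. Section 4 states the two axioms, and Section 5 verifies them. Section 6 proves the main theorem, its consequences and its sharpness.

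## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, and we compose relations from left to right. A set $P\subseteq\mathbb Z^n$ is *periodic* if it contains $0$ and is closed under addition. The periodic set generated by $F$ is $\mathbb N(F)$. A composition of periodic relations is periodic. A set $b+\mathbb N(F)$ with $F$ finite is *linear*. Finite unions of linear sets are *semilinear*; these are the sets definable in $(\mathbb Z,+,<)$.

**Definition 1.** An expansion of $(\mathbb Z,+,<)$ is *linearly bounded* if for every function $f\colon\mathbb N\to\mathbb N$ first-order definable in it, there is a $B$ with $f(t)\le B(t+1)$ for all $t$. A set $S\subseteq\mathbb Z^n$ is *tame* if $(\mathbb Z,+,<,S)$ is linearly bounded.

Every set definable in a linearly bounded structure is tame. In particular, every set definable from a tame set is tame.

**Example 2.** Let $k\ge2$. A subset of $\mathbb N^n$ is *$k$-automatic* if a finite automaton recognises the base-$k$ expansions of its elements, read in parallel. It is *automatic* if this holds for some $k$. The $k$-automatic sets include the semilinear ones, and they are effectively closed under first-order definitions [6].

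Consider an automaton for the graph of a function $f$. The expansion of $f(t)$ can be only boundedly longer than that of $t$, since otherwise pumping would give a second value for $f(t)$. Hence automatic sets are tame. The same argument applies to Fibonacci and other Pisot numeration systems [5].

For $X\subseteq\mathbb Z^n$, let $\operatorname{cone}(X)\subseteq\mathbb R^n$ be the set of non-negative real combinations of elements of $X$. Let $\mathbb Q_{\ge0}X$ be the set of non-negative rational multiples of elements of $X$. A *definable cone* is a convex cone in $\mathbb Q^n$ that is definable in $(\mathbb Q,+,<)$. We use three standard facts.

- **(C1)** A rational vector in $\operatorname{cone}(X)$ has a positive integer multiple in $\mathbb N(X)$.
- **(C2)** A convex set contains the relative interior of its closure. An interior point of $\operatorname{cone}(X)$ is interior to $\operatorname{cone}(F)$ for some finite $F\subseteq X$.
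- **(C3)** The closure in $\mathbb R^n$ of a definable cone is a rational polyhedral cone. The integer points of a definable cone form a semilinear set.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an infinite non-decreasing subsequence. Its upward-closed sets then have finite bases. We use the theorems of Dickson, Higman and Kruskal, by which wqos are preserved under forming products, words and trees.

## 3 Priority VAS, Grammar VAS and Their Flattenings

A *Priority VAS with states* (PVASS) of dimension $d$ has a finite set of states $Q\subseteq\mathbb N$ and a finite set of edges. An edge $e$ from $p$ to $q$ carries an update $\delta\in\mathbb Z^d$ and a *level* $\ell\in\{0,\dots,d\}$. Let $N_\ell$ be the set of vectors in $\mathbb N^d$ whose first $\ell$ entries are zero. We put $(p,x)\to_e(q,x+\delta)$ if $x\in N_\ell$ and $x+\delta\ge0$, and we extend this to words of edges by composition. The *reachability relation* $R$ is the union of all the relations $\to_w$. A *VASS* is a PVASS in which every edge has level $0$.

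For a configuration $c=(p,x)$ and $a\in\mathbb N^d$, we write $c+a$ for $(p,x+a)$. Pairs of configurations are vectors in $\mathbb N^{2+2d}$. We regard a pair $(a,b)\in\mathbb N^d\times\mathbb N^d$ as such a vector with both state entries zero.

A *Grammar VAS* (GVAS) of dimension $d$ is a context-free grammar $G$ whose terminals are vectors $\delta\in\mathbb Z^d$. For $x\in\mathbb N^d$ we put $x\to_\delta x+\delta$ if $x+\delta\ge0$. The reachability relation $R$ is the union of the $\to_w$ with $w\in L(G)$. The empty word can be replaced by a terminal with effect zero, so we may assume Chomsky normal form when convenient.

**Definition 3.** Let $w_1,\dots,w_r$ be words of edges or of terminals, respectively. The associated *flattening* is the union of the relations $\to_w$ with $w\in w_1^*\cdots w_r^*$, where for a GVAS we also require $w\in L(G)$. A relation is *flattable* if it is contained in a flattening.

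For a PVASS, this is the notion called transition word flattability in [9]. The following is well known.

**Lemma 4.** *Flattenings are effectively semilinear subsets of $R$. A finite union of flattable relations is flattable.*

*Proof.* When a word $w$ is iterated, the counter values at a given position of $w$ are affine in the number of the iteration. It therefore suffices to check non-negativity and zero tests in the first and the last iteration. So $c\to_{w^m}c'$ is Presburger definable in $(c,m,c')$. For a GVAS, the set of exponents with $w_1^{m_1}\cdots w_r^{m_r}\in L(G)$ is effectively semilinear [8]. For unions, concatenate the lists of words. ∎

**Definition 5.** A *section* of a PVASS or GVAS is a set
$$H(R)=\{z\mid (x,z)\in H\text{ for some }x\in R\},$$
where $H$ is a semilinear relation between vectors of natural numbers.

Examples are $R$ itself and the set of configurations reachable from a semilinear set. The intersection of a section with a semilinear set is a section.

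**Remark 6.** For every section one can construct a system of the same kind that leads from the zero vector to $(0,0,z)$ exactly for the $z$ in the section. For a PVASS, this is between two fixed states. The system generates an element $(c,c',z)$ of $H$ on three groups of counters, keeping any states in its finite control. It then runs the original system on the first group, and finally decrements the first two groups in lockstep. In particular, emptiness of sections is decidable by [22, 11].

## 4 Pumping Families

The next definition collects everything that the covering argument needs to know about runs.

**Definition 7.** A *pump* is a pair $(x,P)$ with $x\in\mathbb Z^n$ and $P\subseteq\mathbb Z^n$ periodic. We call $x$ its *base*. A set $\mathcal P$ of pumps is a *pumping family* if it satisfies the following two conditions.

- **(W)** Every infinite sequence in $\mathcal P$ has an infinite subsequence $(x_i,P_i)_i$ with $x_j-x_i\in P_i$ and $P_i\subseteq P_j$ for all $i<j$.
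- **(D)** For every sequence $(x_i,P_i)_i$ in $\mathcal P$ with $P_1\subseteq P_2\subseteq\cdots$, the set $\mathbb Q_{\ge0}\bigcup_iP_i$ is a definable cone.

To establish (D) we need the following known result.

**Theorem 8** ([10, 11]). *Every section of a PVASS or of a GVAS is a finite union of sets $Y$ with the following property. There is a linear set $b+\mathbb N(F)\supseteq Y$ such that for every $w=\sum_{f\in F}m_ff$ with integers $m_f\ge1$, we have $b+tw\in Y$ for all large $t\in\mathbb N$.*

For PVASS this is [10, Theorem VI.4], with Definitions V.1 and V.3 of that paper. For GVAS it follows from [11, Proposition 3 and Theorem 6], in the numbering of the arXiv version. The first of these splits the runs between two markings in $(\mathbb N\cup\{\omega\})^d$ into finitely many perfect systems. The second gives the stated property for the set of effects of a perfect system. By Remark 6, a section is the set of effects of the runs from $0$ to $(0,0,\omega)$, with the zero entries omitted.

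The next lemma combines this theorem with the argument behind Leroux's characterisation of definable cones [14].

**Lemma 9.** *Let $X$ be a section with $0\in X$, and suppose that $K=\mathbb Q_{\ge0}X$ is closed under addition. Then $K$ is a definable cone.*

*Proof.* We first show that the closure $\overline K\subseteq\mathbb R^n$ is rational polyhedral. Take $Y$, $b$ and $F$ as in Theorem 8. Every $w$ as in the theorem lies in $\overline K$. Letting one coefficient $m_f$ tend to infinity gives $F\subseteq\overline K$. By Dickson's lemma applied to coefficient vectors, $Y\subseteq Y_0+\mathbb N(F)$ for a finite $Y_0\subseteq Y$. So the finitely many sets $Y_0\cup F$ generate $\overline K$.

We now use induction on the dimension of the span of $X$. By (C1) and (C2), $K$ contains every rational point in the relative interior of $\overline K$. Every other point of $K$ lies in the span $V$ of one of the finitely many proper faces of $\overline K$. The set $X\cap V$ is a section with a smaller span, and $K\cap V=\mathbb Q_{\ge0}(X\cap V)$. Hence each $K\cap V$ is definable, and so is $K$. ∎

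## 5 From Well-Quasi-Orders on Runs to Pumping Families

This section proves the following proposition, first for PVASS and then for GVAS.

**Proposition 10.** *Let $R$ be the reachability relation of a PVASS or of a GVAS. There is a pumping family whose set of bases is $R$, and in which $x+\mathbb N(F)$ is flattable for every pump $(x,P)$ and every finite $F\subseteq P$.*

### 5.1 Priority VAS

Add to each state a self-loop of level $0$ with update $0$. This changes neither reachability nor flattability, and it allows us to consider only non-empty runs.

A *step* is a pair $s=(c,e)$, where $e$ is an edge of some level $\ell$, and $c$ is a configuration in the source state of $e$ with counters in $N_\ell$. We call $\ell$ the level of $s$. We order the set $\Sigma$ of steps by $(c,e)\le(c+a,e)$ for $a\in N_\ell$. This is a wqo. A run $c_0\to_{e_1}\cdots\to_{e_n}c_n$ is identified with the word $\rho=(c_0,e_1)\cdots(c_{n-1},e_n)$, and $\operatorname{ends}(\rho)=(c_0,c_n)$.

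For a step $s=(c,e)$ of level $\ell$, define
$$T_s=\{(a,b)\in N_\ell\times N_\ell\mid c+a\to_u c+b\text{ for some word }u\text{ of edges of level at most }\ell\}.$$
A run that uses only edges of level at most $\ell$ remains a run when shifted by a vector of $N_\ell$. So concatenating witnesses $u$ for two elements of $T_s$ gives a witness for their sum, and $T_s$ is periodic. For the same reason, $s\le s'$ implies $T_s\subseteq T_{s'}$. Also, $T_s$ contains the identity on $N_\ell$.

For every word $w=s_1\cdots s_n\in\Sigma^+$, whether or not it is a run, put
$$P_w=T_{s_1}\circ\cdots\circ T_{s_n}.$$
Our family consists of the pumps $(\operatorname{ends}(\rho),P_\rho)$ for all runs $\rho$.

For words over $\Sigma$, write $s_1\cdots s_n\sqsubseteq w'$ if $w'$ factors into non-empty blocks $w_1\cdots w_n$ such that, for each $i$:

- the first and the last letter of $w_i$, which may coincide, are both $\ge s_i$;
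- no letter of $w_i$ has a higher level than $s_i$.

This relation is reflexive and transitive.

**Lemma 11.** *The relation $\sqsubseteq$ is a wqo on $\Sigma^*$.*

*Proof.* We prove this for words with letters of level at most $\ell$, by induction on $\ell$. For $\ell=-1$ there is only the empty word. In the induction step, the words without a letter of level $\ell$ are covered by the hypothesis.

Write any other word as $w=u_0s_1u_1\cdots s_ru_r$, where $s_1,\dots,s_r$ are its letters of level $\ell$. Associate with it the two pairs $(u_0,s_1)$ and $(s_r,u_r)$, and the sequence of triples $(s_i,u_i,s_{i+1})$ for $1\le i<r$. These data are well-quasi-ordered, by the hypothesis and the lemmas of Dickson and Higman.

Suppose that the data of $w$ are below those of $w'=u'_0s'_1\cdots s'_{r'}u'_{r'}$. Then there is a strictly increasing map $\varphi$ with $\varphi(0)=0$ and $\varphi(r)=r'$ such that $u_i\sqsubseteq u'_{\varphi(i)}$ for all $i$, and
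$$s_i\le s'_{\varphi(i-1)+1},\qquad s_i\le s'_{\varphi(i)}\qquad(1\le i\le r).$$
Take the factor of $w'$ from $s'_{\varphi(i-1)+1}$ to $s'_{\varphi(i)}$ as the block of $s_i$. This shows $w\sqsubseteq w'$. ∎

**Lemma 12.** *If $w\sqsubseteq w'$ are non-empty, then $P_w\subseteq P_{w'}$. If both are runs, then also $\operatorname{ends}(w')-\operatorname{ends}(w)\in P_w$.*

*Proof.* Let $w_i$ be the block of the letter $s_i=(c_{i-1},e_i)$, and let $\ell$ be the level of $s_i$. The relation of the first letter of $w_i$ contains $T_{s_i}$. The relations of the other letters contain the identity on $N_\ell$. So $T_{s_i}\subseteq P_{w_i}$, which gives the first claim.

Now let both words be runs. Say that $w_i$ begins with $(c_{i-1}+a_i,e_i)$ and ends with $(c_{i-1}+b_i,e_i)$. The block without its last letter witnesses $(a_i,b_i)\in T_{s_i}$. The last letter leads to $c_i+b_i$, so $a_{i+1}=b_i$ for $i<n$. The difference of the ends is therefore $(a_1,b_n)\in P_w$. ∎

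**Lemma 13.** *For every $U\subseteq\Sigma^+$, the set $\bigcup_{w\in U}P_w$ is a section of a PVASS.*

*Proof.* By Lemma 12 we may assume that $U$ is downward closed. By Lemma 11, its complement in $\Sigma^+$ has a finite basis. Let $B\ge1$ bound all counter values in this basis.

Put two steps in the same *class* if they have the same edge and agree after truncating all counters at $B$. There are finitely many classes. The class of a step determines its level, and it determines which letters of the basis words lie below it. By the definition of $\sqsubseteq$, there is thus a regular language $L$ over the classes such that $w\in U$ if and only if the class word of $w$ is in $L$. Writing $T_\gamma=\bigcup_{s\in\gamma}T_s$, we obtain
$$\bigcup_{w\in U}P_w=\bigcup_{\gamma_1\cdots\gamma_n\in L}T_{\gamma_1}\circ\cdots\circ T_{\gamma_n}.\tag{1}$$

We build a PVASS for the right-hand side. It has the counters $x_1,\dots,x_d$ and auxiliary blocks $r_0,\dots,r_d$ of $d$ counters each. They are ordered as
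$$r_0,\ x_1,\ r_1,\ x_2,\ \dots,\ x_d,\ r_d.$$
A class $\gamma$ of level $\ell$ consists of the steps $(c+h,e)$, where $c$ and $e$ are fixed and $h\in\mathbb N^d$ is supported on a fixed set $J\subseteq\{\ell+1,\dots,d\}$. The gadget for $\gamma$ works as follows.

1. Test all counters up to and including the block $r_\ell$ for zero.
2. Add the counter values of $c$ to $x$. For each $i\in J$, increment $x_i$ and $r_\ell(i)$ together any number of times.
3. Run a copy of the edges of level at most $\ell$ on $x$, from the state of $c$ back to that state. An edge of level $j\ge1$ now tests all counters up to $x_j$.
4. For each $i\in J$, decrement $x_i$ and $r_\ell(i)$ together any number of times. Subtract the counter values of $c$ from $x$.
5. Repeat the test of item 1.

Suppose that all auxiliary counters are zero on entry. The tests in item 3 do not involve $r_\ell$, so they behave like the original tests. Item 5 forces item 4 to remove the same vector $h$ that item 2 added. So the gadget can turn $x=a$ into $x=b$ exactly if $(a,b)\in T_\gamma$, and it leaves the auxiliary counters at zero. Substituting the gadgets for the transitions of a finite automaton for $L$ exhibits (1) as a section. ∎

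*Proof of Proposition 10 for PVASS.* Lemmas 11 and 12 give (W). The union of an increasing sequence of periodic sets is periodic, so Lemmas 13 and 9 give (D).

Let $\rho=s_1\cdots s_n$ be a run with $s_i=(c_{i-1},e_i)$, and let $F\subseteq P_\rho$ be finite. For each $f\in F$, choose vectors $a_{f,0},\dots,a_{f,n}$ with $f=(a_{f,0},a_{f,n})$, and words $u_{f,i}$ witnessing $(a_{f,i-1},a_{f,i})\in T_{s_i}$.

Given multiplicities $m_f\in\mathbb N$, put $a_i=\sum_fm_fa_{f,i}$. The word $\prod_fu_{f,i}^{m_f}$, taken in a fixed order of $F$, leads from $c_{i-1}+a_{i-1}$ to $c_{i-1}+a_i$. The vector $a_i$ vanishes on the counters that $e_i$ tests, so $e_i$ then leads to $c_i+a_i$. Hence the language $\prod_{i=1}^n\big((\prod_fu_{f,i}^*)\,e_i^*\big)$ flattens $\operatorname{ends}(\rho)+\mathbb N(F)$. ∎

### 5.2 Grammar VAS

Let the grammar be in Chomsky normal form. A *tree* is a finite ordered binary tree. Its inner nodes have labels $(A\to A_1A_2,\ c,c'',c')$ and its leaves have labels $(A\to\delta,\ c,c')$, where $c,c',c''\in\mathbb N^d$. In both cases the *type* of the label is $(c,A,c')$. The type of a tree $t$ is that of its root, and $\operatorname{ends}(t)=(c,c')$.

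A tree is a *run* if $c'=c+\delta$ at every leaf, and the children of every inner node have the types $(c,A_1,c'')$ and $(c'',A_2,c')$. Thus $R$ is the set of ends of the runs with the start symbol at the root.

We compare labels with the same rule componentwise, and likewise types with the same non-terminal. Write $t\preceq t'$ if $t'$ has a subtree $t''$ whose root label is at least that of $t$, and whose immediate subtrees, if any, satisfy $t_i\preceq t''_i$ for $i=1,2$. This is a wqo by Kruskal's theorem.

For a type $\lambda=(c,A,c')$, define a relation $T_\lambda$ on $\mathbb N^{2d}$. It contains $((a,b),(a',b'))$ if there are terminal words $u,v$ with
$$A\Rightarrow^*uAv,\qquad c+a\to_uc+a',\qquad c'+b'\to_vc'+b.$$
The relation $T_\lambda$ is reflexive and grows with $\lambda$. Nesting two derivations shows that it is transitive. Since runs can be shifted upwards, nesting the witnesses of two arbitrary elements gives a witness for their sum. So $T_\lambda$ is periodic.

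For a tree $t$ of type $\lambda$, define
$$P_t=\{\alpha\mid(\alpha,\alpha')\in T_\lambda\text{ for some }\alpha'\in I_t\},\tag{2}$$
where $I_t$ is the identity on $\mathbb N^d$ if $t$ is a leaf, and $I_t=P_{t_1}\circ P_{t_2}$ otherwise. Each $P_t$ is periodic and contains the identity. Our family consists of the pumps $(\operatorname{ends}(t),P_t)$ for the runs $t$ with the start symbol at the root.

**Lemma 14.** *If $t\preceq t'$, then $P_t\subseteq P_{t'}$. If moreover both trees are runs and the type of $t$ is below that of $t'$, then $\operatorname{ends}(t')-\operatorname{ends}(t)\in P_t$.*

*Proof.* We use induction on $t$. Let $t''$ be as in the definition of $\preceq$. The induction hypothesis and the monotonicity of $T_\lambda$ give $P_t\subseteq P_{t''}$. All relations in (2) are reflexive, so the relation of a node contains those of its children. Hence $P_{t''}\subseteq P_{t'}$.

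For the second claim, let $\lambda$ be the type of $t$. Put $\alpha=\operatorname{ends}(t')-\operatorname{ends}(t)$ and $\alpha'=\operatorname{ends}(t'')-\operatorname{ends}(t)$. The part of $t'$ outside $t''$ witnesses $(\alpha,\alpha')\in T_\lambda$. If $t$ is a leaf, then $\alpha'$ is in the identity, because $t$ and $t''$ use the same rule. Otherwise the comparison of root labels shows that the type of $t_i$ is below that of $t''_i$. The induction hypothesis then gives $\alpha'\in P_{t_1}\circ P_{t_2}$. ∎

The gadget of Lemma 13 relied on zero tests. Without them, we simulate the union only up to scaling, which is enough.

**Lemma 15.** *Let $U$ be a set of trees and let $P=\bigcup_{t\in U}P_t$. There is a GVAS whose reachability relation $R'$ satisfies $P\subseteq R'\subseteq\mathbb Q_{\ge0}P$.*

*Proof.* By Lemma 14 we may assume that $U$ is downward closed. Let $B$ bound the counter values in a finite basis of its complement. Group the labels into finitely many classes by truncating all counters at $B$.

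Membership in $U$ depends only on the tree of classes. It is recognised by a finite tree automaton, which records the subtrees of basis trees that embed into the current subtree. For a class $\gamma$, let $T_\gamma$ be the union of the $T_\lambda$ over the types of its labels. Then $P$ is obtained by evaluating (2), with $T_\gamma$ in place of $T_\lambda$, on all accepted trees and taking the union.

Any two labels of a class have a common upper bound in that class. So $T_\gamma$ is reflexive, transitive and periodic. It follows that $K_\gamma=\mathbb Q_{\ge0}T_\gamma$ is a convex cone, and a reflexive and transitive relation on $\mathbb Q_{\ge0}^{2d}$.

Moreover, $T_\gamma$ is a section. Let $A$ be the non-terminal of its types, and let $\bar v$ denote the word $v$ acting on a second group of $d$ counters. The language $\{u\bar v\mid A\Rightarrow^*uAv\}$ is context-free, so it defines a GVAS. A pair $((a,b),(a',b'))$ is in $T_\gamma$ exactly if this GVAS leads from $(c+a,c'+b')$ to $(c+a',c'+b)$ for some type $(c,A,c')$ of $\gamma$. The pairs $(c,c')$ in question form a linear set. By Lemma 9, the cone $K_\gamma$ is therefore definable.

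By (C3), $K_\gamma\cap\mathbb N^{4d}$ is a finite union of linear relations $(\beta,\beta')+\mathbb N(F)$. Write $\xi\to_F\xi'$ if $(\xi,\xi')=f+(\eta,\eta)$ for some $f\in F$ and $\eta\in\mathbb N^{2d}$. Let $T'_\gamma$ be the union, over these linear relations, of the sets
$$\{(\beta+\xi,\ \beta'+\xi')\mid\xi,\xi'\in\mathbb N^{2d},\ \xi\to_F^*\xi'\}.$$
We claim that $T_\gamma\subseteq T'_\gamma\subseteq K_\gamma$. For the first inclusion, apply the periods one after another.

For the second, let $\xi_0\to_F\cdots\to_F\xi_s$ use the periods $f_1,\dots,f_s$. If $s=0$, then $(\beta,\beta')+(\xi_0,\xi_0)\in K_\gamma$. Otherwise put $\alpha_j=\xi_j+(1-\frac js)\beta+\frac js\beta'$. For $1\le j\le s$ there is a $\zeta_j\ge0$ with
$$(\alpha_{j-1},\alpha_j)=\tfrac1s\big((\beta,\beta')+sf_j\big)+(\zeta_j,\zeta_j)\in K_\gamma.$$
By transitivity, $(\beta+\xi_0,\beta'+\xi_s)=(\alpha_0,\alpha_s)\in K_\gamma$. This proves the claim.

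Let $R'$ be obtained like $P$, but with $T'_\gamma$ in place of $T_\gamma$. Then $P\subseteq R'$. An element of $R'$ is witnessed by finitely many elements of cones $K_\gamma$. Multiplying by a common positive integer moves all of them into the respective sets $T_\gamma$. Hence $R'\subseteq\mathbb Q_{\ge0}P$.

It remains to give a grammar for $R'$. Let $\delta_1,\delta_2\in\mathbb N^d$. Passing from $X$ to $X'$ in the rule $X\to(-\delta_1)\,X'\,\delta_2$ subtracts $(\delta_1,\delta_2)$ from the pair of ends, provided the result is non-negative. The rule $X\to\delta_1\,X'\,(-\delta_2)$ adds $(\delta_1,\delta_2)$. Finitely many such rules implement $T'_\gamma$ as follows. Choose a linear relation and subtract $\beta$. Then, any number of times, subtract the first half of a period and add its second half. Finally add $\beta'$.

Take the states of the tree automaton as further non-terminals, and let the start symbol derive the accepting states. For a transition that reads $\gamma$ and yields a state $X$, let $X$ start a copy of the rules for $T'_\gamma$. The copy ends by producing the two states of the children, or the terminal $0$ if $\gamma$ is a class of leaves. This grammar evaluates (2), so its reachability relation is $R'$. ∎

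*Proof of Proposition 10 for GVAS.* Kruskal's theorem, Dickson's lemma for the types of the roots, and Lemma 14 give (W). If $P$ is the union of an increasing sequence of sets $P_t$, then Lemma 15 gives a section $R'$ containing $0$ with $\mathbb Q_{\ge0}R'=\mathbb Q_{\ge0}P$. So Lemma 9 gives (D).

Let $t$ be a run with the start symbol at the root, and let $F\subseteq P_t$ be finite. Unfolding (2) for $f\in F$ gives, at each node $\nu$, a witnessing derivation $A\Rightarrow^*u_{\nu,f}Av_{\nu,f}$. Given multiplicities $m_f$, insert at each node $m_f$ nested copies of this derivation for every $f$, in a fixed order of $F$. Nested witnesses witness sums, so the resulting word of $L(G)$ connects the pair $\operatorname{ends}(t)+\sum_fm_ff$. Only the exponents of the words $u_{\nu,f}$ and $v_{\nu,f}$ depend on the $m_f$. Hence a single flattening contains all these pairs. ∎

### 5.3 Relation to Earlier Orders

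The relations $T_s$ and $T_\lambda$ are versions of the transformer relations of Leroux [14] and Guttenberg [9]. Both orders descend from Jančar's order on VAS runs [13]. The order $\sqsubseteq$ is a variant of the nested Higman orders of [4, 9], written in the style of the priority embedding of [12]. The order on trees, with the roots compared as well, is essentially that of [17]. Reasoning abstractly from a wqo on runs is also the approach of [1].

What we add is (D). The smoothness theorem of [9] gives a definable cone for the set of *all* runs above a given run. The proof below needs one for an *arbitrary* increasing sequence of runs. Lemmas 13 and 15 provide it.

## 6 Tame Relations are Flattable

**Theorem 16.** *Let $R$ be the reachability relation of a PVASS or of a GVAS.*

1. *Every tame relation $S\subseteq R$ is flattable.*
2. *More generally, if $H$ is semilinear and $S\subseteq H(R)$ is tame, then $S\subseteq H(R_0)$ for some flattening $R_0$.*

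### 6.1 Reduction to a Covering Theorem

A pumping family $\mathcal P$ *covers* a set if that set is contained in a finite union of sets $x+\mathbb N(F)$, where $(x,P)\in\mathcal P$ and $F\subseteq P$ is finite.

**Theorem 17.** *A pumping family covers every tame subset of its set of bases.*

*Proof of Theorem 16.* Let $\mathcal P$ be the family of Proposition 10. Part 1 follows from Theorem 17 and Lemma 4.

For part 2, write $H$ as a finite union of linear relations $\{(b+Am,\ b'+A'm)\mid m\in\mathbb N^s\}$, with matrices $A$ and $A'$. For each of these, each $m$, and each pump $(b+Am,P)\in\mathcal P$, form the pump
$$\big(b'+A'm,\ \{A'\mu\mid\mu\in\mathbb N^s,\ A\mu\in P\}\big).$$
The bases of the new pumps form the set $H(R)$.

Any infinite sequence of new pumps has a subsequence in which the linear relation is constant, the vectors $m$ are non-decreasing, and the underlying pumps $(x_i,P_i)$ are as in (W). This subsequence witnesses (W). Along it, the cone in (D) is
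$$\textstyle\{A'\mu\mid\mu\in\mathbb Q_{\ge0}^s,\ A\mu\in\mathbb Q_{\ge0}\bigcup_iP_i\},$$
which is definable. Passing to a subsequence does not change the union of an increasing sequence, so (D) holds.

By Theorem 17, $S$ lies in finitely many sets $b'+A'm+\mathbb N(A'M)$, where $M\subseteq\mathbb N^s$ is finite and $AM\subseteq P$. Such a set is contained in the image under $H$ of the flattable relation $b+Am+\mathbb N(AM)$. Lemma 4 completes the proof. ∎

### 6.2 Proof of Theorem 17

We use induction on the dimension $n$. Let $\mathcal P$ be a pumping family in $\mathbb Z^n$, and let $S$ be a tame set of bases. Finite sets of bases are covered, which settles the case $n=0$. For $n\ge1$, by compactness of the unit sphere, it suffices to prove the following.

> Every non-zero $v\in\mathbb R^n$ lies in an open set $O$, closed under positive scaling, such that $\mathcal P$ covers $S\cap O$.

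Fix $v$. Let $V$ be the smallest rational subspace containing $v$, and let $m\ge1$ be its dimension. Automorphisms of the group $\mathbb Z^n$ preserve pumping families, tameness and covering. So we may assume $V=\mathbb R^m\times\{0\}$.

We write vectors as $(y,z)$ with $y\in\mathbb R^m$ and $z\in\mathbb R^{n-m}$. After scaling, $v=(u,0)$ with $\|u\|=1$. By the minimality of $V$, the vector $u$ lies in no proper rational subspace of $\mathbb R^m$.

For a periodic set $P$, put $P^0=\{y\mid(y,0)\in P\}$. Call a pump $(x,P)\in\mathcal P$ *wide* if $u$ is in the interior of $\operatorname{cone}(P^0)$ in $\mathbb R^m$. For $\varepsilon>0$, let
$$U(\varepsilon)=\big\{y\in\mathbb R^m\setminus\{0\}\ \big|\ \big\|\,y/\|y\|-u\,\big\|<\varepsilon\big\}.$$

**Step 1: One vector near $u$ makes a pump wide.** *There is an $\varepsilon\in(0,1)$ such that every pump of $\mathcal P$ with $P^0\cap U(2\varepsilon)\ne\emptyset$ is wide.*

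Suppose not. Then there are pumps $(x_i,P_i)$, none of them wide, and non-zero vectors $y_i\in P_i^0$ with $y_i/\|y_i\|\to u$. By (W) we may assume $P_1\subseteq P_2\subseteq\cdots$. By (D), the cone
$$\textstyle K=\mathbb Q_{\ge0}\bigcup_iP_i^0=\{y\mid(y,0)\in\mathbb Q_{\ge0}\bigcup_iP_i\}$$
is definable.

By (C3), $\overline K$ is an intersection of finitely many rational half-spaces. It contains $u$, and $u$ lies on none of the bounding hyperplanes. So $u$ is interior to $\overline K$. By (C2), $u$ is interior to the cone generated by finitely many elements of $\bigcup_iP_i^0$. These all belong to one $P_i^0$. That pump is wide, a contradiction.

**Step 2: The wide pumps share a basis.** *There are linearly independent vectors $p_1,\dots,p_m\in\mathbb Z^m$ that lie in $P^0$ for every wide pump, and such that $u$ is interior to $\operatorname{cone}(p_1,\dots,p_m)$.*

There are finitely many wide pumps such that the periodic set of every wide pump contains the periodic set of one of them. Otherwise we could choose an infinite sequence violating (W).

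The intersection of their cones $\operatorname{cone}(P^0)$ is a neighbourhood of $u$. If there are no wide pumps, we take it to be $\mathbb R^m$. Choose $m$ linearly independent rational vectors in this neighbourhood whose cone has $u$ in its interior. By (C1), suitable positive multiples of them have the required properties.

Let $\Lambda$ be the subgroup of $\mathbb Z^m$ generated by the $p_j$. It has finite index, and
$$\Lambda\cap\operatorname{cone}(p_1,\dots,p_m)=\mathbb N(p_1,\dots,p_m).\tag{3}$$
Decrease $\varepsilon$ so that the ball of radius $2\varepsilon$ around $u$ lies in $\operatorname{cone}(p_1,\dots,p_m)$. Then fix a rational polyhedral cone $C\subseteq U(\varepsilon)\cup\{0\}$ with $u$ in its interior.

For each of the finitely many cosets $r$ of $\Lambda$, define
$$S_{r,z}=\{y\in r\cap C\mid(y,z)\in S\},\qquad Z_r=\{z\in\mathbb Z^{n-m}\mid S_{r,z}\text{ is infinite}\}.$$
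A set of integer vectors is infinite exactly if it is unbounded. So $Z_r$ is first-order definable from $S$, and it is therefore tame.

**Step 3: The infinite fibres.** *There are a constant $B$ and a finite union $X$ of sets $x+\mathbb N(F)$, with $(x,P)$ wide and $F\subseteq P$ finite, such that the following holds. For all $r$ and all $z\in Z_r$, there is a $y'\in r$ with $(y',z)\in X$ and $\|y'\|\le B(\|z\|+1)$.*

It suffices to treat one coset $r$. For a periodic set $P$, put
$$\widehat P=\{z\mid(y,z)\in P\text{ for some }y\in\Lambda\}.$$
Let $\mathcal P_r$ consist of the pumps $(z,\widehat P)$ for which $((y,z),P)\in\mathcal P$ is wide for some $y\in r$.

We check that $\mathcal P_r$ is a pumping family in $\mathbb Z^{n-m}$. Given a sequence in $\mathcal P_r$, choose underlying pumps $((y_i,z_i),P_i)$ and pass to a subsequence as in (W). For $i<j$ we have $y_j-y_i\in\Lambda$, so $z_j-z_i\in\widehat P_i$. Also $\widehat P_i\subseteq\widehat P_j$. This proves (W). Since $\Lambda$ has finite index, $\mathbb Q_{\ge0}\bigcup_i\widehat P_i$ is the projection of $\mathbb Q_{\ge0}\bigcup_iP_i$ to the last $n-m$ coordinates. This proves (D).

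Next we show that every $z\in Z_r$ is a base of $\mathcal P_r$. Take distinct $y_1,y_2,\ldots\in S_{r,z}$ and pumps $((y_i,z),P_i)\in\mathcal P$. By (W) we may assume that $y_j-y_1\in P_1^0$ for all $j$. We have $y_j\in C$ and $\|y_j\|\to\infty$, so $y_j-y_1\in U(2\varepsilon)$ for large $j$. By Step 1, the pump $((y_1,z),P_1)$ is wide. Hence $z$ is a base of $\mathcal P_r$.

By the induction hypothesis, $Z_r$ lies in finitely many sets $z_0+\mathbb N(G)$, where $((y_0,z_0),P)$ is wide, $y_0\in r$, and $G\subseteq\widehat P$ is finite. For each $g\in G$ choose $(y_g,g)\in P$ with $y_g\in\Lambda$, and let $F$ be the set of these vectors. Let $X$ be the union of the resulting sets $(y_0,z_0)+\mathbb N(F)$.

Every $z\in z_0+\mathbb N(G)$ has a representation $z=z_0+\sum_gm_gg$ with $\sum_gm_g=O(\|z\|+1)$. Indeed, the least possible value of $\sum_gm_g$, maximised over such $z$ with $\|z\|\le t$, is a Presburger definable function of $t$. The vector $y'=y_0+\sum_gm_gy_g$ is then as required.

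**Step 4: The finite fibres.** Define
$$f(t)=\max\big\{\|y\|\ \big|\ y\in S_{r,z}\text{ for some }r\text{ and some }z\notin Z_r\text{ with }\|z\|\le t\big\},$$
where $\max\emptyset=0$. The maximum ranges over finitely many finite sets, so $f$ is a function $\mathbb N\to\mathbb N$. It is definable from $S$. Since $S$ is tame, we may increase $B$ so that $f(t)\le B(t+1)$ for all $t$.

**Step 5: Covering a neighbourhood of $v$.** Put
$$O=\{(y,z)\mid y\text{ is interior to }C\text{ and }\varepsilon\|y\|>2B\|z\|\}.$$
This set is open, is closed under positive scaling, and contains $v$. Only finitely many points of $S\cap O$ satisfy $\varepsilon\|y\|<2B$, so these are covered. Every other point $(y,z)\in S\cap O$ satisfies
$$\varepsilon\|y\|>B(\|z\|+1).$$

Let $r$ be the coset of $y$. Then $y\in S_{r,z}$ and $\|y\|>f(\|z\|)$, so $z\in Z_r$. Step 3 gives a point $(y',z)\in X$ with $y-y'\in\Lambda$ and $\|y'\|<\varepsilon\|y\|$. Since $y\in U(\varepsilon)$, the vector $(y-y')/\|y\|$ is within distance $2\varepsilon$ of $u$. By (3), $y-y'\in\mathbb N(p_1,\dots,p_m)$. Therefore
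$$(y,z)\in X+\mathbb N\big((p_1,0),\dots,(p_m,0)\big).$$
The set $X$ is built from finitely many wide pumps, and by Step 2 each of their periodic sets contains all the vectors $(p_j,0)$. So $\mathcal P$ covers $S\cap O$. This proves Theorem 17. ∎

### 6.3 Consequences for Automatic Sets

**Corollary 18.** *For a section $X=H(R)$ of a PVASS or of a GVAS, the following are equivalent:*

1. *$X$ is semilinear;*
2. *$X$ is automatic;*
3. *$X$ is tame;*
4. *$X=H(R_0)$ for some flattening $R_0$.*

*In particular, either $R$ is flattable, or $(\mathbb Z,+,<,R)$ defines a function without a linear bound.*

*Proof.* Example 2 gives the implications from 1 to 2 and from 2 to 3. Theorem 16 with $S=X$ leads from 3 to 4, and Lemma 4 leads from 4 to 1. ∎

Reachability sets of branching VASS are sections of VASS [3], so the equivalence of 1–3 holds for them too.

The next corollary uses the pair of semi-algorithms from [15]. Theorem 16 is what makes them terminate on automatic inputs.

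**Corollary 19.** *Given a section $X$ of a PVASS or of a GVAS, and an automaton for a $k$-automatic set $S$, one can decide whether $S\subseteq X$ and whether $S=X$.*

*Proof.* Let $X=H(R)$. Search in parallel for a point of $S\setminus X$, and for a flattening $R_0$ with $S\subseteq H(R_0)$. Candidates of the first kind can be checked by Remark 6. Candidates of the second kind can be checked by Lemma 4 and Example 2. By Theorem 16, one of the two searches succeeds. This decides inclusion.

If the second search succeeds, then $S=X$ holds exactly if $H(R_0)\subseteq S$ and $X\setminus H(R_0)=\emptyset$. The first condition is an inclusion of $k$-automatic sets. The second is emptiness of a section. ∎

The same proof works for the sets definable in any linearly bounded expansion of $(\mathbb Z,+,<)$ whose first-order theory is decidable.

### 6.4 Linear Growth is the Threshold

**Proposition 20.** *Suppose that $f\colon\mathbb N\to\mathbb N$ has a primitive recursive upper bound but no linear one. Then the reachability relation of some VASS has a non-flattable subset definable in $(\mathbb Z,+,<,f)$.*

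*Consequently, let $\mathcal M$ be an expansion of $(\mathbb Z,+,<)$ whose definable functions $\mathbb N\to\mathbb N$ all have primitive recursive bounds. Then $\mathcal M$ is linearly bounded if and only if all $\mathcal M$-definable subsets of reachability relations of VASS are flattable. The same holds with PVASS or GVAS in place of VASS.*

*Proof.* Every primitive recursive function is bounded by a function that a VASS weakly computes [20]. So there are a function $h\ge f$ and a VASS with states $p,q$ such that
$$(p,(t,0,\mathbf 0))\to^*(q,(0,y,\mathbf 0))\iff y\le h(t).$$
Here we have added loops in the final state that decrement each counter.

Let $S$ consist of these pairs with $y=f(t)$. Suppose that a flattening contains $S$. Map $t$ to the largest $y$ for which the corresponding pair lies in the flattening. This function is Presburger definable and lies between $f$ and $h$. So $f$ has a linear bound, a contradiction.

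The same counterexample works for GVAS, using the right-linear grammar of the paths from $p$ to $q$. The remaining implications are Theorem 16. ∎

**Example 21.** Two natural generalisations of automatic sets already fail inside the VASS section $X=\{(x,y)\mid y\le x^2\}$. Note that $y/(x+1)$ is bounded on every semilinear subset of $X$.

First, the set $\{(2^i,4^i)\mid i\in\mathbb N\}\subseteq X$ has a context-free binary encoding, and it lies in no semilinear subset of $X$. So finite automata cannot be replaced by pushdown automata.

Second, consider $\{(|2^i-3^j|,\ 2^i)\mid i\ge i_0,\ j\in\mathbb N\}$. Pillai [21] proved that $|2^i-3^j|\ge2^{i/2}$ for all large $i$ and all $j$, so this set lies in $X$ for large $i_0$. The quotient $3^j/2^i$ comes arbitrarily close to $1$, so again no semilinear subset of $X$ contains it. Hence predicates for the bases $2$ and $3$ cannot be combined.

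## 7 Conclusion

For Priority VAS and Grammar VAS, flattening captures every subset of the reachability relation that is definable in a linearly bounded expansion of Presburger arithmetic. This includes all automatic relations, and it makes their inclusion in the reachability relation decidable. Within the primitive recursive range, no faster growth can be allowed.

Two questions remain open. First, the compactness argument gives no bound on the size of the flattening. We do not know whether inclusion of an automatic relation can be decided in Ackermannian time for Priority VAS. Second, the relation $H$ in Theorem 16 must be semilinear. Allowing an automatic $H$ would show that an automatic reachability set is captured by a flattening even when the initial set is only automatic in the same base.
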